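# A Short Proof of Prior-Free Optimal Regret for Non-Stationary Bandits with Constrained Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a non-stationary multi-armed bandit with constrained feedback, an agent plays $K$ arms for $T$ rounds and may observe only $B$ rewards, while the mean rewards drift by an unknown total amount $V_T$. Li and Li (2025) state that dynamic regret $\tilde{\mathcal O}(K^{1/3}V_T^{1/3}T/B^{1/3})$ is attainable with high probability without knowing $V_T$. We give a short, self-contained proof of this guarantee. Our algorithm is a single UCB rule on a random window, with one restart test. The analysis consists of one union bound and four deterministic lemmas, and the deepest result it cites is the Azuma–Hoeffding inequality. It also removes the restrictions $B=\omega(T^{3/4})$ and $V_T\le\sqrt B/K$. Separately, we show that a change of algorithm is necessary, because the original one can incur linear regret.

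## 1 Introduction

In the multi-armed bandit problem, an agent repeatedly chooses an arm and learns only about the arm it chose. When the mean rewards drift by a total amount $V_T$, the optimal dynamic regret is of order $K^{1/3}V_T^{1/3}T^{2/3}$ [2]. Periodic restarts attain this rate, up to logarithms, if $V_T$ is known. A *prior-free* algorithm is not told $V_T$, and the known constructions are much more involved [3–8].

Li and Li [1] add the constraint that at most $B$ rewards may be queried. Their main theorem [1, Theorem 4.1] asserts that if $B=\omega(T^{3/4})$ and $V_T\in[K^{-1},K^{-1}\sqrt B]$, then a prior-free algorithm, HyQue, respects the budget and has regret $\tilde{\mathcal O}(K^{1/3}V_T^{1/3}T/B^{1/3})$ with high probability. Their argument combines two query allocation mechanisms with a three-part regret decomposition. For adaptation to $V_T$ it defers to the analysis of the MASTER algorithm [5]. The case $B=T$ is the unconstrained prior-free problem, so a self-contained proof has to solve that problem too. This raises the following question.

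> *Can both the query budget and the adaptation to unknown variation be handled by a short argument from first principles?*

We show that they can. Table 1 compares our approach with the closest ones.

| Paper | Query budget | Guarantee | Learners | Adaptation |
|---|---|---|---|---|
| Wei and Luo [5] | none | high probability | suspended and resumed instances at dyadic scales | two tests, doubling blocks |
| Zhang [8] | none | expected switching regret | EXP3.S and a subroutine per dyadic interval | credit estimate, doubling learning rate |
| Li and Li [1] | $B=\omega(T^{3/4})$ | high probability (see Appendix C) | as in [5], with two query allocators | as in [5] |
| **This work** | **any $B$** | **high probability** | **one UCB rule** | **one test** |

*Table 1: Prior-free methods for non-stationary bandits.*

Our contributions are as follows.

- **Removing the budget.** We hold each chosen arm for $\lceil T/B\rceil$ rounds and query the first of them. Feasibility is then immediate, and the unqueried rounds are handled by the triangle inequality.
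- **A short analysis of adaptation.** While our test passes, the optimal value at *every* query exceeds one common level by at most a multiple of an exponential random variable, plus deterministic errors. A product of exponential tails turns these inequalities into a regret bound. We need no dyadic scales, no partition into nearly stationary intervals, and no analysis of detection delays.
- **A counterexample for HyQue.** We exhibit two-armed instances with one change on which HyQue has linear regret. The main theorem of [1] therefore has to be read as a statement about what a prior-free algorithm can achieve, and this is the statement we prove.

The ingredients taken from earlier work are credited in Appendix A.

## 2 Model and Problem Formulation

**Environment.** There are $K\ge2$ arms and $T$ rounds. The rewards $R_t^k\in[0,1]$ are independent. Their means $\mu_t^k$ are fixed in advance and satisfy
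$$\sum_{t=1}^{T-1}\max_k|\mu_{t+1}^k-\mu_t^k|\le V_T$$
for some $V_T>0$.

**Constrained feedback.** In round $t$ the agent plays an arm $a_t$. It sees the reward only if it queries that round, and it may query at most $B\in\{1,\dots,T\}$ rounds. It knows $K$, $T$ and $B$, but not $V_T$.

**Dynamic regret.** With $\mu_t^*=\max_k\mu_t^k$, let
$$\mathcal R_T=\sum_{t=1}^T(\mu_t^*-\mu_t^{a_t}).$$
We bound this random variable with probability $1-\delta$ in every environment. Taking $\delta=1/T$ then bounds the worst-case expected regret, at an additive cost of $1$.

## 3 Prior-free Algorithm

### 3.1 Motivation and Challenges

- **Spending the queries.** Evenly spaced queries form an ordinary bandit problem with at most $B$ steps and variation at most $V_T$. It is enough to solve that problem.
- **Measuring the optimal value.** If UCB forgets its past and runs for $m$ steps, its average reward estimates the current *optimal* mean to within about $\sqrt{K/m}$ plus the drift. We call such a run a probe.
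- **Deciding when to restart.** If two probes disagree, the environment has spent variation, which pays for a restart. If they all agree and are randomly placed, the optimal mean cannot often have been far above the reward we collected.

### 3.2 The ProbeUCB Algorithm

Fix $\delta\in(0,1)$ and set
$$b=\lceil T/B\rceil,\qquad n=\lceil T/b\rceil,\qquad L=\ln(4KB^3/\delta),\qquad \Lambda=37\sqrt{KL^3}.$$
Note that $L\ge2$ and $L\ge1+\ln n$. Cut the horizon into $n$ *slots* of $b$ rounds, the last possibly shorter. An *interval* is a nonempty set of consecutive slots. In slot $j$ the algorithm plays one arm $k_j$ and observes one reward $Y_j$. We write $\bar Y(J)$ for the average of $Y_j$ over an interval $J$.

Let $\xi_1,\dots,\xi_n$ be independent exponential variables of mean $1$, drawn by the algorithm. For $s\le i$, define
$$\ell_{s,i}=\Big\lfloor\frac1{(i-s)\,\xi_i^2}\Big\rfloor,\qquad\text{with }\ell_{s,s}=\infty .$$
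An interval $J=[i,j]$ with $i\ge s$ is an **$s$-probe** if $|J|\le\ell_{s,i}$. Every interval starting at $s$ is an $s$-probe, and so is every initial segment of an $s$-probe.

> **Algorithm 1: ProbeUCB**
>
> Set $s=1$. For each slot $j=1,\dots,n$:
>
> 1. **Window.** Let $w_j$ be the largest $i$ such that $[i,j]$ is an $s$-probe.
> 2. **UCB.** Let $N_j^k$ be the number of slots among $w_j,\dots,j-1$ in which arm $k$ was played, and let $\hat\nu_j^k$ be the average reward observed in them. Choose $k_j$ to maximize $\hat\nu_j^k+\sqrt{L/N_j^k}$, read as $+\infty$ if $N_j^k=0$.
> 3. **Query.** Play $k_j$ throughout the slot. Query only its first round, obtaining $Y_j$.
> 4. **Test.** Set $s=j+1$ unless some $c\in[0,1]$ satisfies
> $$|\bar Y(J)-c|\le\frac{2\Lambda}{\sqrt{|J|}}\quad\text{for all $s$-probes }J\subseteq[s,j].\tag{1}$$

A *phase* is a maximal interval of slots played with the same value of $s$.

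## 4 Main Theoretical Result

**Theorem 4.1.** *For all $K$, $T$, $B$ and $V_T$ as in Section 2, ProbeUCB makes at most $B$ queries, and with probability at least $1-\delta$,*
$$\mathcal R_T\le 540\,L^2\,\frac{K^{1/3}V_T^{1/3}\,T}{B^{1/3}}+740\,L^{5/2}\,T\sqrt{\frac KB}.$$
*In particular, $\mathcal R_T=\tilde{\mathcal O}(K^{1/3}V_T^{1/3}T/B^{1/3})$ whenever $V_T\ge\sqrt{K/B}$.*

**Remark 4.2 (The range of [1]).** Suppose $V_T\ge1/K$ and $B=\omega(T^{3/4})$. For fixed $K$, and indeed for $K\le T^{1/4}$, we have $B\ge K^3$ for all large $T$. Then $V_T\ge\sqrt{K/B}$, and we obtain the rate asserted in [1]. If $K$ grows faster, the second term can dominate, but then no algorithm avoids it (Section 5).

**Remark 4.3 (The choice of algorithm).** ProbeUCB receives the same information as HyQue. Proposition C.1 shows that the guarantee fails for HyQue itself. That proposition is not used in the proof of Theorem 4.1.

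### 4.1 Proof Sketch

We state the lemmas here and give their full proofs in Appendix B.

#### 4.1.1 Feasibility of ProbeUCB

The algorithm makes exactly $n$ queries. Since $T/b\le B$ and $B$ is an integer, $n\le B$.

#### 4.1.2 Regret Decomposition

Let $\nu_j^k$ be the mean of arm $k$ in the first round of slot $j$, and let $\nu_j^*=\max_k\nu_j^k$. For an interval $J=[p,q]$, put
$$\mathcal R(J)=\sum_{j\in J}(\nu_j^*-\nu_j^{k_j}),\qquad V(J)=\sum_{j=p}^{q-1}\max_k|\nu_{j+1}^k-\nu_j^k| .$$
Then $V([1,n])\le V_T$. Between any two slots of $J$, each $\nu^k$, and hence $\nu^*$, changes by at most $V(J)$.

**Lemma 4.4.** $\mathcal R_T\le b\,\big(\mathcal R([1,n])+2\min\{V_T,n\}\big)$.

#### 4.1.3 Bounding Total Regret

The following deterministic quantities appear only in the analysis. Let $\varepsilon=(\Lambda^2V_T/n)^{1/3}$ and $h=\Lambda^2/\varepsilon^2$, so that
$$\Lambda/\sqrt h=\varepsilon,\qquad hV_T=n\varepsilon .\tag{2}$$
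For $1\le j\le u\le n$, let
$$v_j=V\big([j,\min\{j+\lfloor h\rfloor,n\}]\big),\qquad x_{j,u}=\nu_j^*-3v_j-3\varepsilon-\frac{3\Lambda}{\sqrt{u-j+1}} .$$
Thus $x_{j,u}$ is the optimal value at slot $j$, less the deterministic errors of a probe that starts at $j$ and must end by both $j+h$ and $u$.

**Lemma 4.5 (Good event).** *With probability at least $1-\delta$, all of the following hold.*

*(a) For every interval $J$ and arm $k$, if $k$ is played in $N$ slots of $J$, then*
$$\Big|\sum_{j\in J:\,k_j=k}(Y_j-\nu_j^k)\Big|\le\sqrt{LN}.$$

*(b) For every $s$ and every interval $J\subseteq[s,n]$,*
$$\sum_{i\in J}\sqrt{\min\{\ell_{s,i},|J|\}}\le6L\sqrt{|J|}.$$

*(c) For every interval $E=[s,u]$, with $A=5\Lambda\sqrt{|E|}$,*
$$\sum_{j\in E}x_{j,u}\le|E|\max_{j\in E}(x_{j,u}-A\xi_j)+AL .$$

These statements hold for all intervals at once, so they apply to the random phases without any conditioning. The next three lemmas are deterministic consequences of this event.

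**Lemma 4.6 (Probes measure the optimal value).** *If an $s$-probe $J$ lies in a phase that starts at $s$, then for every $j\in J$,*
$$|\bar Y(J)-\nu_j^*|\le\frac{\Lambda}{\sqrt{|J|}}+3V(J).$$

This is the usual UCB calculation, with (b) paying for the changes of window. We apply it once to failed tests and once to passed tests.

**Lemma 4.7 (Number of phases).** *There are at most $1+4n/h$ phases.*

**Lemma 4.8 (Regret of a phase).** *Every phase $F$ satisfies*
$$\mathcal R(F)\le10L\Lambda\sqrt{|F|}+3\sum_{j\in F}(v_j+\varepsilon).$$

Summing Lemma 4.8 over the phases and applying Lemma 4.4 gives the theorem.

## 5 Lower Bound

Two published lower bounds show that Theorem 4.1 is tight up to logarithms. Neither is used in its proof.

- For $K\ge2$, every algorithm making at most $B$ queries has expected regret at least $\frac1{140}\min\{T\sqrt{K/B},T\}$ on some stationary instance [10, Proposition 1].
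- For $B\ge K\ge2$ and $V_T\in[K^{-1},K^{-1}B]$, every such algorithm has worst-case expected regret $\Omega(K^{1/3}V_T^{1/3}T/B^{1/3})$ [1, Theorem 5.1].

Stationary instances satisfy every variation budget, and $\mathcal R_T\le T$ always holds. Hence, however $K$ grows, ProbeUCB attains the rate asserted in [1] in every parameter regime in which any algorithm attains it.

## Limitations and Future Work

We have not optimized constants, logarithmic factors or running time, and the threshold in (1) is too conservative for practical horizons. Lemma 4.5(c) uses the fact that the means are fixed in advance, as they are in [1]. The UCB rule enters only through Lemma 4.6, so it is natural to ask whether the argument extends to linear bandits and reinforcement learning.

## References

[1] S. Li and J. Li. Constrained feedback learning for non-stationary multi-armed bandits. *NeurIPS*, 2025. arXiv:2509.15073.

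[2] O. Besbes, Y. Gur and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.

[3] P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.

[4] Y. Chen, C.-W. Lee, H. Luo and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal and parameter-free. *COLT*, 2019.

[5] C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. *COLT*, 2021.

[6] J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. *COLT*, 2022.

[7] Y. Abbasi-Yadkori, A. György and N. Lazić. A new look at dynamic regret for non-stationary stochastic bandits. *JMLR*, 2023.

[8] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

[9] A. Gerogiannis, Y.-H. Huang and V. V. Veeravalli. DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684, 2026.

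[10] Y. Efroni, N. Merlis, A. Saha and S. Mannor. Confidence-budget matching for sequential budgeted learning. *ICML*, 2021.

[11] P. Auer, N. Cesa-Bianchi and P. Fischer. Finite-time analysis of the multiarmed bandit problem. *Machine Learning*, 2002.

[12] A. Garivier and E. Moulines. On upper-confidence bound policies for switching bandit problems. *ALT*, 2011.

[13] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Mathematical Methods of Statistics*, 1997.

[14] O. Levy, N. Touitou and A. Rosenberg. Nonstationary multi-armed bandits with heterogeneous arm classes. arXiv:2611.37460, 2026.

[15] R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. *ICML*, 2012.

[16] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 1960.

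## A Related Work

**Non-stationary multi-armed bandits.** The variation budget model is from [2]. Random re-exploration at many scales is due to Auer, Gajane and Ortner [3] and was developed in [4–7]. The closest work to ours is that of Wei and Luo [5]. We take from it the idea that the reward of a fresh UCB run reveals a rise in the optimal value, and Lemma 4.6 plays the role of their Lemma 3. Starting a run of length $m$ at time $i$ with probability about $1/\sqrt{m(i-s)}$ is the schedule of Suk and Kpotufe [6]. A continuously distributed random scale appears in Zhang's algorithm [8], which solves the harder adversarial switching problem in expectation.

UCB and its windowed form are from [11, 12]. Intersecting confidence intervals is a classical device in adaptive estimation [13], and arm-by-arm consistency tests appear in [3, 14]. To our knowledge, the new elements here are the single test (1) on the optimal value and its analysis through Lemma 4.5(c) and Lemma 4.8. An error in Lemma 17 of [5] is reported in [9, Appendix C.1]. Our proof uses no result of [5], so it does not depend on that issue.

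**Learning with constrained feedback.** Query budgets were studied for stationary problems in [10] and for non-stationary bandits in [1]. Holding an action fixed over a batch of rounds is a standard technique (see, e.g., [15]), and we claim no novelty for Lemma 4.4.

## B Proof of Theorem 4.1

### B.1 Regret Decomposition (Proof of Lemma 4.4)

Let $d_j$ be the variation of $\mu$ inside slot $j$, so that $\sum_jd_j\le V_T$. Each of the at most $b$ rounds of slot $j$ has regret at most $\nu_j^*-\nu_j^{k_j}+2\min\{d_j,1\}$. Sum over $j$. ∎

### B.2 Bounding Total Regret

#### B.2.1 Proof of Lemma 4.5

**(a)** Condition on $\xi$, and fix a slot $p$, an arm $k$ and $N\in\{1,\dots,n\}$. Consider the terms $Y_j-\nu_j^k$ at the first $N$ slots $j\ge p$ with $k_j=k$, padded with zeros if there are fewer such slots. They are martingale differences, each with conditional range of length at most $1$. By the Azuma–Hoeffding inequality, their sum exceeds $\sqrt{LN}$ in absolute value with probability at most $2e^{-2L}$.

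**(b)** Fix $s$ and $J=[p,q]$ with $p\ge s$. The variables $X_i=\sqrt{\min\{\ell_{s,i},|J|\}/|J|}$ are independent and lie in $[0,1]$. For $i>p$ and integers $m\ge1$, the bound $\Pr(\xi_i\le z)\le z$ gives $\Pr(\ell_{s,i}\ge m)\le1/\sqrt{(i-p)m}$. Using $\sqrt m-\sqrt{m-1}\le1/\sqrt m$ and $\sum_{m\le n}1/m\le L$, we get
$$\mathbb E X_i=\frac1{\sqrt{|J|}}\sum_{m=1}^{|J|}(\sqrt m-\sqrt{m-1})\Pr(\ell_{s,i}\ge m)\le\frac{L}{\sqrt{(i-p)|J|}} .$$
Hence $\sum_{i=p+1}^q\mathbb EX_i\le2L$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb E\exp(\sum_{i\in J}X_i)\le e^{1+4L}\le e^{5L}$. By Markov's inequality, $\sum_{i\in J}X_i>6L$ has probability at most $e^{-L}$.

**(c)** Fix $E=[s,u]$, and let $\bar x$ be the average of $x_{j,u}$ over $j\in E$. The deterministic numbers $z_j=(x_{j,u}-\bar x)/A+L/|E|$ sum to $L$. The inequality in (c) fails exactly when $\xi_j>z_j$ for all $j\in E$. Since $\Pr(\xi_j>z)\le e^{-z}$ for every real $z$, this has probability at most $\prod_je^{-z_j}=e^{-L}$.

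By a union bound, the total failure probability is at most $(2Kn^2+n^3+n^2)e^{-L}\le4KB^3e^{-L}=\delta$. ∎

From now on we assume (a), (b) and (c). Summing (a) over the arms and applying Cauchy–Schwarz gives, for every interval $J$,
$$\Big|\sum_{j\in J}(Y_j-\nu_j^{k_j})\Big|\le\sqrt{KL|J|}.\tag{3}$$

#### B.2.2 Proof of Lemma 4.6

Let $J=[p,q]$ and $j\in J$. Since $[p,j]$ is an $s$-probe, $w_j\in[p,j]$, so the window used in slot $j$ lies inside $J$. We claim that
$$\nu_j^*-\nu_j^{k_j}\le3\sqrt{\frac{L}{N_j^{k_j}+1}}+2V(J).\tag{4}$$
This is trivial if $N_j^{k_j}=0$. Otherwise all counts $N_j^k$ are positive, and (a) gives $|\hat\nu_j^k-\nu_j^k|\le\sqrt{L/N_j^k}+V(J)$ for every $k$. Comparing the index of $k_j$ with that of an optimal arm bounds the left side of (4) by $2\sqrt{L/N_j^{k_j}}+2V(J)$, which implies (4).

For each $i\in J$, at most $m_i=\min\{\ell_{s,i},|J|\}$ slots $j\in J$ have $w_j=i$. Among those that also share the same arm, the positive integers $N_j^{k_j}+1$ are distinct. By $\sum_{r\le m}r^{-1/2}\le2\sqrt m$ and Cauchy–Schwarz over the arms,
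$$\sum_{j\in J:\,w_j=i}(N_j^{k_j}+1)^{-1/2}\le2\sqrt{Km_i}.$$
Summing (4) and applying (b), we obtain
$$0\le\mathcal R(J)\le6\sqrt{KL}\sum_{i\in J}\sqrt{m_i}+2|J|V(J)\le36\sqrt{KL^3|J|}+2|J|V(J).$$
Together with (3), this puts $\bar Y(J)$ within $\Lambda/\sqrt{|J|}+2V(J)$ of the average of $\nu^*$ over $J$. That average is within $V(J)$ of $\nu_j^*$ for each $j\in J$. ∎

#### B.2.3 Proof of Lemma 4.7

Suppose a phase $F$ starting at $s$ has $|F|\le h$ and $V(F)\le\varepsilon/3$. For every $s$-probe $J=[p,q]\subseteq F$, Lemma 4.6 and (2) give
$$|\bar Y(J)-\nu_s^*|\le\frac\Lambda{\sqrt{|J|}}+3V(J)+V([s,p])\le\frac\Lambda{\sqrt{|J|}}+\varepsilon\le\frac{2\Lambda}{\sqrt{|J|}}.$$
So $c=\nu_s^*$ satisfies (1) at the last slot of $F$, and $F$ must be the final phase. Every other phase has length above $h$ or variation above $\varepsilon/3$. There are at most $n/h+3V_T/\varepsilon=4n/h$ such phases. ∎

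#### B.2.4 Proof of Lemma 4.8

The last slot of $F$ contributes at most $1$, so we may assume $|F|\ge2$. Let $E=[s,u]$ be $F$ without its last slot. The test passed at slot $u$, so some $c\in[0,1]$ satisfies (1) for all $s$-probes in $E$. With $A=5\Lambda\sqrt{|E|}$, we claim that
$$x_{j,u}\le c+A\xi_j\qquad\text{for every }j\in E.\tag{5}$$

If $\ell_{s,j}=0$, then $\xi_j\sqrt{|E|}>1$, and (5) holds because $x_{j,u}\le1$.

Otherwise, let $J$ start at $j$ and have length $\min\{\ell_{s,j},\lfloor h\rfloor+1,u-j+1\}$. This is an $s$-probe in $E$ with $V(J)\le v_j$. By Lemma 4.6, (1) and (2),
$$\nu_j^*\le c+3v_j+\frac{3\Lambda}{\sqrt{|J|}}\le c+3v_j+\frac{3\Lambda}{\sqrt{\ell_{s,j}}}+3\varepsilon+\frac{3\Lambda}{\sqrt{u-j+1}} .$$
Since $\lfloor y\rfloor\ge y/2$ for $y\ge1$, we have $1/\sqrt{\ell_{s,j}}\le\sqrt{2|E|}\,\xi_j$. As $3\sqrt2<5$, this proves (5).

Now (c) and (5) give $\sum_{j\in E}x_{j,u}\le|E|c+5L\Lambda\sqrt{|E|}$. The interval $E$ is itself an $s$-probe, so (1) and (3) give $|E|c\le\sum_{j\in E}\nu_j^{k_j}+3\Lambda\sqrt{|E|}$. Substituting the definition of $x_{j,u}$ and using $\sum_{j\in E}(u-j+1)^{-1/2}\le2\sqrt{|E|}$, we get
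$$\mathcal R(E)\le(5L+9)\Lambda\sqrt{|E|}+3\sum_{j\in E}(v_j+\varepsilon).$$
Add $1$ for the last slot and use $5L+10\le10L$. ∎

#### B.2.5 Total Regret

Each increment of $\nu$ is counted in at most $\lfloor h\rfloor$ of the $v_j$, so $\sum_jv_j\le hV_T=n\varepsilon$. By Lemmas 4.7 and 4.8, Cauchy–Schwarz and (2),
$$\mathcal R([1,n])\le10L\Lambda\sqrt{n(1+4n/h)}+6n\varepsilon\le10L\Lambda\sqrt n+(20L+6)\,n\varepsilon .$$
Also $\min\{V_T,n\}\le V_T^{1/3}n^{2/3}\le n\varepsilon$. Lemma 4.4, with $b\le2T/B$, $n\le B$ and $L\ge2$, therefore gives
$$\mathcal R_T\le\frac{2T}B\Big(10L\Lambda\sqrt B+24L\,\Lambda^{2/3}V_T^{1/3}B^{2/3}\Big).$$
Substituting $\Lambda=37\sqrt{KL^3}$ yields the stated bound. Finally, $V_T\ge\sqrt{K/B}$ is equivalent to $\sqrt{K/B}\le(KV_T/B)^{1/3}$. Together with Section 4.1.1, this proves Theorem 4.1. ∎

## C Why the Algorithm Must Change

We first recall HyQue [1, Algorithms 1 and 2]. In this appendix $b=\lceil2T/B\rceil$, and a slot again consists of $b$ rounds.

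- **Instances.** Until a restart, HyQue runs blocks $d=0,1,\dots$ of $2^d$ slots. In block $d$, each dyadic interval of $2^m$ slots independently hosts a UCB1 instance with probability $2^{(m-d)/2}$. Each slot is owned by the shortest instance covering it.
- **Queries.** An instance owning $a$ slots queries its first $a$ active rounds, which form its *batch*. In its unqueried rounds it draws arms according to their frequencies in the batch. A round $t$ outside a batch is queried exactly when the number of earlier queries is below $tB/T-\min\{T/\sqrt B,2^d,T-t\}$.
- **Tests.** Let $\tilde g_t$ be the reported UCB index, and let $\hat\rho(q)=6(\log T+1)\log(T/\delta)\big(\sqrt{K\log q/q}+K/q\big)$. Test (i) restarts if $2^{-m}$ times the total batch reward of a scale-$m$ instance is at least $9\hat\rho(2^m)$ above the smallest index reported so far in the block. Test (ii) restarts if the sum of $\tilde g_t-R_t$ over the $q$ queries made so far in the block is at least $3q\hat\rho(q)$.

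The description in [1] needs interpretation in three places. We align instances with slots, as in its Figure 1. We cap the reported index at $1$, since its analysis takes the index to lie in $[0,1]$. We take the sum in test (i) over the batch, which matches the normalization $2^{-m}$.

**Proposition C.1.** *There are a constant $c_0>0$ and instances with $K=2$, $V_T=1$, $T\to\infty$ and $B=\Theta(T/\log T)$ on which, for every $\delta\in(0,1)$, HyQue has $\mathcal R_T\ge c_0T$ with probability at least $c_0$.*

These parameters satisfy the hypotheses of [1, Theorem 4.1], whose bound for them is $\tilde{\mathcal O}(T^{2/3})$.

*Proof.* **Step 1: The instance.** For a large integer $r$, let $M=2^r$, $T=r(2M-1)$ and $B=2(2M-1)$. Then $b=r$, and blocks $0,\dots,r$ fill the horizon. Put $\theta=\prod_{i\ge1}(1-2^{-i/2})>0$, and fix a power of two $\eta\le\theta/16$. Let $W_1$ and $W_2$ be the first two runs of $\eta M$ slots in block $r$. The rewards are deterministic: $(1,0)$ up to the end of $W_1$, and $(0,1)$ afterwards. We study the run with the tests disabled, and check in Step 4 that they would not have fired by the end of $W_2$.

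**Step 2: Two events.** Call the scale-$r$ instance of block $r$ the *top* instance. It owns each slot of the block with probability at least $\theta$. Hence, with probability at least $\theta/2$, it owns at least a $\theta/2$ fraction of any given set of these slots. Let $G$ be the event that this happens for $W_1$, for $W_2$ and for the whole block. Decreasing events of independent coins are positively correlated [16], so $\Pr(G)\ge(\theta/2)^3$.

The number of instances meeting the first $j$ slots of block $d$ is a sum of independent indicators, with mean at most $\sum_{m\le d}(j2^{-m}+1)2^{(m-d)/2}\le7\sqrt j$. Let $H$ be the event that this number is at most $14\sqrt j+2\ln T$ for all $d$ and $j$. The exponential moment bound used for Lemma 4.5(b), with a union bound over at most $T$ slots, gives $\Pr(H)\ge1-1/T$. We assume $G\cap H$ from now on.

**Step 3: The top instance makes no query in $W_2$.** Its batch has between $\theta M/2$ and $M$ rounds. For large $r$ it has at least $r\theta\eta M/2\ge M$ active rounds in $W_1$, so the batch ends inside $W_1$.

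By induction on $t$, the query rule ensures that at least $tB/T-T/\sqrt B$ queries are made in the first $t$ rounds. Let $t_0$ be the last round before block $r$. Throughout $W_2$, the query count is then at least $t_0B/T-T/\sqrt B+\theta M/2$. On the other hand, every round $t$ of $W_2$ has
$$tB/T\le t_0B/T+4\eta M\le t_0B/T+\theta M/4 .$$
Since $T/\sqrt B=o(M)$, no round of $W_2$ outside a batch is queried.

**Step 4: No test fires.** On $G$, no other instance meets both $W_1$ and $W_2$, because it would cover both and leave the top instance none of their slots. So, up to the end of $W_2$, the queries of each instance all come from a single reward vector. Consequently $\tilde g_t=1$ at every query, and test (i) cannot fire.

With the UCB1 bonus at most $\sqrt{2\ln T/N}$ after $N$ observations, each instance queries its zero-reward arm at most $1+2\ln T$ times. At a query in the $j$th slot of a block we have $q\ge j$, since every instance has made at least as many queries as the number of slots in which it has been active. On $H$, for large $T$, the sum in test (ii) is thus at most
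$$(1+2\ln T)(14\sqrt q+2\ln T)<18(\ln T)^2\sqrt q\le3q\hat\rho(q).$$
So test (ii) does not fire either.

**Step 5: The regret.** The top instance plays at least $r\theta\eta M/2\ge\theta\eta T/4$ rounds of $W_2$. In each of them it chooses arm $1$, which now has regret $1$, with probability at least $1-2(1+2\ln T)/(\theta M)=1-o(1)$. By Markov's inequality, it does so in at least half of these rounds with conditional probability $1-o(1)$. Therefore $\mathcal R_T\ge\theta\eta T/8$ with probability at least $(\theta/2)^3-o(1)$. ∎
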